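# Fourier Kernel Regression with Exactly Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product Fourier kernel has been proposed for multivariate regression on the grounds that it captures dependence between covariates without a bandwidth matrix. We determine when this remains true under exact dependence, that is, when the covariates lie on a $k$-dimensional submanifold of $\mathbb R^d$. Up to logarithms, the Fourier regression estimator attains the minimax rate over every Hölder class if and only if the manifold is the graph of an $\ell_1$ contraction over $k$ of the coordinates. For every singular Gaussian design we find the exact polynomial rate, which is read off from a central section of the cube. On a sphere the estimator is slower than the Gaussian kernel estimator. Unequal radii restore a nearly parametric rate for all Gaussian designs.

## 1 Introduction

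Kernel regression goes back to Nadaraya (1964) and Watson (1964). Its bias is governed by the Fourier transform of the kernel near the origin. When that transform is locally constant, the kernel has infinite order; see Davis (1975) and Politis and Romano (1999). Ho and Walker (2020) use the product Fourier kernel to define the *Fourier regression estimator*
$$
\widehat m_{n,R}(x)=\frac{\sum_{\ell=1}^nY_\ell\,D_R(x-X_\ell)}{\sum_{\ell=1}^nD_R(x-X_\ell)},\qquad D_R(y)=\prod_j\frac{\sin(Ry_j)}{\pi y_j}.\tag{1}
$$
They argue from the Fourier integral theorem that dependence among the covariates is carried automatically, so that a single radius $R$ is enough; see also Ho and Walker (2021). Their rates are nearly parametric and assume a very smooth design density on $\mathbb R^d$. Their first illustration, however, takes $X_2=X_1+0.1Z$, which is close to having no density. This suggests a question: *which exact dependences between the covariates can the Fourier kernel absorb?*

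Other smoothers have been studied under singular designs. Local polynomials adapt to the intrinsic dimension $k$ (Bickel and Li, 2007). Schafgans and Zinde-Walsh (2026) treat nonnegative kernels, and Bae and Polonik (2026) treat the Gaussian kernel, whose second order bias gives the rate $n^{-2/(4+k)}$. Berenfeld and Hoffmann (2021) and Divol (2022) construct higher order kernels for a given $k$. These results do not cover $D_R$, which is signed, not integrable, and tied to the coordinate axes.

The mechanism can be seen on a line. If $X=Ua$ with $U$ scalar, then (1) is a univariate smoother with kernel $\prod_j\operatorname{sinc}(Ra_jt)$, where $\operatorname{sinc}t=\sin(t)/t$. Its Fourier transform is a convolution of uniform distributions. This has a flat top when one $|a_j|$ exceeds the sum of the others, which is the fact behind the integrals of Borwein and Borwein (2001). For $a=(1,1)$ the kernel is instead the Fejér kernel, whose bias is of order $1/R$. Borwein, Borwein and Mares (2002) express such integrals in several variables as volumes of polytopes. We need to know how these volumes change under translation, and what replaces them on a curved manifold.

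Formally, let $Y_\ell=m(X_\ell)+\sigma Z_\ell$, with $\sigma>0$ and independent standard normal errors. The $X_\ell$ are i.i.d. with law $P$, which has a density $p$ with respect to volume on a smooth embedded submanifold $M\subset\mathbb R^d$ without boundary. The dimension of $M$ is $k$, with $1\le k<d$, and we put $q=d-k$. The denominator in (1) changes sign, so moments need not exist. We therefore measure the error by
$$
\operatorname{Err}_n(\mathcal F,S)=\sup_{m\in\mathcal F}\ \sup_{x\in S}\ \operatorname{median}\,|\widehat m_{n,R}(x)-m(x)|,
$$
where $S$ is a compact subset of $\{p>0\}$. A deterministic sequence $R=R_n$ is *admissible* if $R\to\infty$ and $R^k/n\to0$. These are the usual bandwidth conditions in dimension $k$.

**Contribution.** Our main result, Theorem 4, characterizes the manifolds on which (1) is rate optimal at every smoothness. Its positive half is a Fourier integral theorem for graphs, in which curvature produces no polynomial bias term. We also give every subspace an explicit order $r\in\{1,\dots,q,\infty\}$. For finite $r$, the rate $n^{-r/(2r+k)}$ is exact for Gaussian designs, and it is a lower bound on curved manifolds even for infinitely smooth regression functions. To our knowledge, the order of the Fourier kernel under singular designs has not been determined before.

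**Organization.** Section 2 treats linear dependence. Section 3 gives the integral theorem on graphs, and Section 4 treats general manifolds. Examples follow in Section 5, the main proofs in Section 6, and a discussion in Section 7. Two short arguments are deferred to Appendix A.

**Notation.** We write $Q=[-1,1]^d$ and $\widehat f(s)=\int e^{-\mathrm is\cdot y}f(y)\,dy$. The unit ball of the Hölder space $C^\beta(\mathbb R^d)$ is $\mathcal H^\beta$. Given a set $I$ of $k$ coordinates, we write points as $y=(y_I,y_{I^c})$. For a matrix $A$ with columns $a_i$, we put $\|A\|_1=\max_i\|a_i\|_1$. For a set $J$ of coordinates, $\partial^J=\prod_{j\in J}\partial_j$. The estimator is unchanged if $D_R$ is replaced by $\kappa_R=(\pi/R)^qD_R$. For every $I$,
$$
\kappa_R(y)=D_R(y_I)\prod_{j\notin I}\operatorname{sinc}(Ry_j)=D_R(y_I)\,\mathbb E\,e^{\mathrm iRw\cdot y_{I^c}},\tag{2}
$$
where $w$ is uniform on $[-1,1]^q$. The letters $c,C$ denote positive constants that do not depend on $n$ or $R$. Lower bounds are asserted for all large $n$.

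## 2 Linearly dependent covariates

Any $k$-dimensional subspace can be written as $V=\{y:y_{I^c}=Ay_I\}$ for at least one $I$. By (2), for a Schwartz function $f$ on $\mathbb R^k$,
$$
\int\kappa_R\big(u-v,A(u-v)\big)f(v)\,dv=\frac1{(2\pi)^k}\int B(\zeta/R)\,\widehat f(\zeta)\,e^{\mathrm i\zeta\cdot u}\,d\zeta,\tag{3}
$$
where
$$
B(\zeta)=\mathbb P\big(\|\zeta+A^\top w\|_\infty\le1\big).
$$
Up to a constant, $B$ is a box spline (de Boor, Höllig and Riemenschneider, 1993). The bias depends on how flat it is at the origin.

### 2.1 The order of a subspace

**Definition 1.** (1) The subspace $V$ is *contractive* if $\|A\|_1<1$ for some choice of $I$. It is *weakly contractive* if $\|A\|_1\le1$ for some choice of $I$.

(2) The *order* $r(V)$ is defined as follows.

- If $V$ is contractive, then $r(V)=\infty$.
- If $V$ is only weakly contractive, take $A$ with $\|A\|_1=1$. Then $r(V)$ is the least number of nonzero entries in a column with $\|a_i\|_1=1$.
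- If $V$ is not weakly contractive, then $r(V)=1$ when some facet of $Q\cap V^\perp$ lies in two different facets of $Q$, and $r(V)=2$ otherwise.

**Theorem 1.** *Let $r=r(V)$, and define $B$ from any representation of $V$. Then $B$ is even and Lipschitz near $0$, with $B(0)>0$.*

*(a) If $r=\infty$, then $B$ is constant near $0$.*

*(b) If $r<\infty$, then $r\le q$ and $0\le B(0)-B(\zeta)\le C|\zeta|^r$ for all $\zeta$. The limit*
$$
H(\zeta)=\lim_{t\downarrow0}t^{-r}\big(B(0)-B(t\zeta)\big)
$$
*exists, is continuous, and is not identically zero.*

Section 6.1 contains the proof. In particular, $r(V)$ does not depend on the representation used in Definition 1.

### 2.2 Risk analysis with Gaussian designs

Let $\mathcal T$ be the algebra generated by the polynomials and the functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, $\xi\in\mathbb R^d$. Gaussian designs with $m\in\mathcal T$ are the leading example for the nearly parametric rate of Ho and Walker (2020).

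**Theorem 2.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has rank $k$ and range $V$, and put $r=r(V)$. Let $m\in\mathcal T$ and let $S\subset V$ be compact.*

*(a) If $r=\infty$, then $R=C\sqrt{\log n}$ with $C$ large gives*
$$\operatorname{Err}_n(\{m\},S)=O\big(n^{-1/2}(\log n)^{k/4}\big).$$

*(b) If $r<\infty$, then $R=n^{1/(2r+k)}$ gives*
$$\operatorname{Err}_n(\{m\},S)=O\big(n^{-r/(2r+k)}\big).$$

*(c) If $r<\infty$, there is a function $m_0(x)=\cos(\xi\cdot x)$ such that every admissible sequence has*
$$\operatorname{Err}_n(\{m_0\},\{0\})\ge c\,n^{-r/(2r+k)}.$$

We prove this in Section 6.3. Thus the Fourier kernel is slower than the Gaussian kernel when $r=1$, and has the same rate when $r=2$.

### 2.3 Scaling of the covariates

The order depends on the units of measurement. Standardizing the covariates turns out to be a poor choice.

**Corollary 1.** *Let $\Sigma$ be a correlation matrix with rank $k$ and range $V$. If $k\le d/2$, then $r(V)\le2$. If $d/2<k<d$, then $r(V)=\infty$ for some such $\Sigma$.*

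*Proof.* Let $k\le q$. We may assume $\|A\|_1\le1$, since otherwise $V$ is not weakly contractive. For $j\notin I$, the triangle inequality for standard deviations gives $1\le\sum_i|A_{ji}|$. Since $X_I$ has nonsingular covariance, equality requires that row $j$ have a single nonzero entry. Now $q\le\sum_{j,i}|A_{ji}|\le k\le q$, so equality holds throughout. Hence $V$ is not contractive, and some column of $A$ has $\pm1$ as its only nonzero entry. Thus $r(V)=1$.

If $k>q$, let every entry of $A$ equal some $a\in(1/k,1/q)$. Then $\|A\|_1<1$. Take $X_I$ equicorrelated with unit variances. The variance of $a\sum_{i\in I}X_i$ can be any number in $(0,a^2k^2)$, and in particular $1$. ∎

Different radii in different coordinates amount to a change of units. One fixed choice works without any knowledge of $\Sigma$ or its rank.

**Proposition 1.** *In (1), use the radius $R_j=(\log n)^{d+1-j}$ in coordinate $j$. For every design $\mathcal N(0,\Sigma)$ with $\Sigma\neq0$, singular or not, every $m\in\mathcal T$, and every compact $S$ in the range of $\Sigma$,*
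$$\operatorname{Err}_n(\{m\},S)=O\big(n^{-1/2}(\log n)^{d(d+1)/4}\big).$$

The argument is given in Appendix A.1.

## 3 Fourier integral theorem on a graph

The flat top of a contractive subspace survives bending. For a smooth map $g:\mathbb R^k\to\mathbb R^q$ and any point $(u,z)\in\mathbb R^d$, put
$$
E_R(u,z)=\int\kappa_R\big(u-v,z-g(v)\big)f(v)\,dv-f(u)\prod_{j=1}^q\operatorname{sinc}\big(R(z_j-g_j(u))\big).
$$
On the graph $z=g(u)$, the subtracted term is simply $f(u)$.

**Theorem 3.** *Let $R\ge2$.*

*(a) Suppose that $\|Dg\|_1<1$ on a compact set $\Omega$. For every $\beta>0$ and every $f\in C^\beta$ supported in $\Omega$,*
$$\sup|E_R|\le C\|f\|_{C^\beta}R^{-\beta}(\log R)^k,$$
*where $C$ does not depend on $f$.*

*(b) Suppose that $f$ and $g$ extend holomorphically to a neighbourhood of the tube $\{\|\operatorname{Im}v\|_\infty\le a\}$, with $a>0$. Suppose also that $\|Dg\|_1\le\lambda<1$ and $|f(v)|\le C(1+|v|)^{-k-1}$ on the tube. Then*
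$$\sup|E_R|\le CR^{k-1}e^{-a(1-\lambda)R}.$$

The proof occupies Section 6.4. We note two consequences.

(i) Let $X=(U,g(U))$, where $U$ has density $\rho$, and regard $m$ as a function of $U$. Suppose that $g$, $\rho$ and $m\rho$ satisfy the conditions of part (b), and that $m^2\rho$ is bounded. By Lemma 1 below, the radius $R=C\log n$ with $C$ large gives the error $O(n^{-1/2}(\log n)^{k/2})$. The estimator is not told $g$ or which coordinates form $U$.

(ii) The theorem also holds off the graph. A contractive piece of a manifold therefore affects the estimate at distant points that share its first $k$ coordinates. For a hypersurface this effect has size $1/R$.

## 4 Covariates on a manifold

In this section a *design* consists of a smooth, compactly supported density $p$ on $M$ and a compact set $S\subset\{p>0\}$.

### 4.1 Manifolds on which the estimator is rate optimal

The minimax pointwise rate for smoothness $\beta$ in dimension $k$ is $n^{-\beta/(2\beta+k)}$ (Stone, 1980).

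**Theorem 4.** *Let $M$ be connected and closed as a subset of $\mathbb R^d$. The following are equivalent.*

*(a) After a permutation of the coordinates, $M$ is the graph of a smooth map $g:\mathbb R^k\to\mathbb R^q$ such that*
$$\sum_{j=1}^q|\partial_ig_j(v)|<1\qquad\text{for all }i\text{ and }v.$$

*(b) For every $\beta>0$ and every design, the radius $R=n^{1/(2\beta+k)}$ gives*
$$\operatorname{Err}_n(\mathcal H^\beta,S)=O\big(n^{-\beta/(2\beta+k)}(\log n)^k\big).$$

*(c) There is a $\beta>q$ such that, for every design, some admissible sequence gives*
$$\operatorname{Err}_n(\mathcal H^\beta,S)\le n^{-\beta/(2\beta+k)+o(1)}.$$

See Section 6.5 for the proof. No compact manifold satisfies (a). Moreover, a single tangent space that is not contractive already costs a power of $n$.

### 4.2 Saturation

Theorem 4 leaves open whether very smooth functions might still be estimated at rates close to $n^{-1/2}$. The next result excludes this in two situations.

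**Theorem 5.** *Let $p$ be a smooth, compactly supported density on $M$. Assume one of the following.*

*(a) $r(T_yM)\le r<\infty$ for all $y$ in a nonempty open subset of $\{p>0\}$.*

*(b) $M$ is a compact, connected, real-analytic hypersurface and $p>0$. In this case put $r=1$.*

*Then there are a finite set $\mathcal F\subset C_c^\infty(\mathbb R^d)$ and a compact set $S\subset\{p>0\}$ such that every admissible sequence has*
$$\operatorname{Err}_n(\mathcal F,S)\ge c\,n^{-r/(2r+k)}.$$

Section 6.6 gives the proof. The weakly contractive subspaces form a closed set. So if one tangent space in $\{p>0\}$ is not weakly contractive, then (a) holds with $r=2$, and the Fourier kernel cannot improve on the Gaussian rate. Part (b) has a different cause. Almost every tangent space of a sphere is contractive, and the loss comes from the opposite side of the sphere.

## 5 Illustrations

### 5.1 Example 1

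Definition 1 and Theorem 2 give the following rates for centred Gaussian designs, with logarithms omitted.

| Support | $k$ | $r$ | Fourier kernel | Gaussian kernel |
|---|---|---|---|---|
| $x_2=ax_1$, $a\neq\pm1$ | 1 | $\infty$ | $n^{-1/2}$ | $n^{-2/5}$ |
| $x_2=x_1$ | 1 | 1 | $n^{-1/3}$ | $n^{-2/5}$ |
| $x_1=x_2=x_3$ | 1 | 2 | $n^{-2/5}$ | $n^{-2/5}$ |
| span of $(3,1,1,1)$ | 1 | 3 | $n^{-3/7}$ | $n^{-2/5}$ |
| $x_3=(x_1+x_2)/2$ | 2 | $\infty$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $x_3=x_1+x_2$ | 2 | 1 | $n^{-1/4}$ | $n^{-1/3}$ |

The span of $(1,1/3,\dots,1/(2d-1))$ has infinite order for $d\le7$ and order two for $d\ge8$. This is the point at which the Borwein integrals break their pattern.

### 5.2 Example 2

On the curve $x_2=a\sin x_1$, the estimator is rate optimal for every $\beta$, up to logarithms, exactly when $|a|<1$. On the uniformly sampled circle, Theorem 5(b) limits it to $n^{-1/3}$ even for infinitely smooth $m$.

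### 5.3 Example 3

Example 1 of Ho and Walker (2020) takes $m(x)=x_1^2-3x_2$, a standard normal $X_1$, and $X_2=X_1+0.1Z$. With $R=9$ they report good estimates of $m(1,2)=-5$, although $(1,2)$ is far from the data.

Consider the collinear limit $X_2=X_1$, in which $m(1,2)$ is not identifiable. Appendix A.2 shows that, as $n\to\infty$,
$$
\widehat m_{n,R}(1,2)\longrightarrow-2+\frac{\cos R+O(e^{-2R^2})}{\alpha\sin R+\gamma\cos R+O(e^{-2R^2})},\qquad\alpha\approx0.9298,\quad\gamma\approx0.0848,\tag{4}
$$
whenever the denominator is nonzero. At $R=8,9,10$ the limit is approximately $-2.16$, $-4.98$ and $-0.55$. In the collinear model, agreement with $-5$ at $R=9$ is therefore an accident of phase. We have not carried out this calculation for the noisy design.

## 6 Proofs

### 6.1 Proof of Theorem 1

Let $W=V^\perp=\{(-A^\top w,w):w\in\mathbb R^q\}$. For $\xi\in\mathbb R^d$, put $K_\xi=W\cap(Q+\xi)$ and
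$$
\Psi(\xi)=\operatorname{Leb}\{w:(-A^\top w,w)\in K_\xi\}=2^qB(\xi_I+A^\top\xi_{I^c}).\tag{5}
$$
This is a constant multiple of the $q$-dimensional volume $|K_\xi|$. It suffices to prove the assertions for $\Psi$, and we may use any convenient $I$.

The function $\Psi$ is even and positive near $0$. By Brunn's theorem, $\Psi^{1/q}$ is concave on its support. Hence $\Psi\le\Psi(0)$, and $\Psi$ is Lipschitz near $0$. A box spline is piecewise polynomial with respect to a finite arrangement of hyperplanes (de Boor et al., 1993, Chapter I). So near $0$, $\Psi$ agrees with a polynomial on each of finitely many closed cones with nonempty interior that cover $\mathbb R^d$. For the claims about $H$, it is therefore enough to show that $\Psi(0)-\Psi(\xi)=O(|\xi|^r)$, with a matching lower bound along one ray.

**Weakly contractive subspaces.** Take $\|A\|_1\le1$, so that $B(0)=1$. Then $1-B(\zeta)$ lies between the maximum and the sum of the numbers
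$$\pi_i=\mathbb P(|\zeta_i+a_i\cdot w|>1).$$
For small $\zeta$, we have $\pi_i=0$ if $\|a_i\|_1<1$. If $\|a_i\|_1=1$ and $a_i$ has $r_i$ nonzero entries, the event cuts a simplex from a corner of $[-1,1]^{r_i}$. Thus $\pi_i=c_i|\zeta_i|^{r_i}$ with $c_i>0$. This proves (a), and proves (b) in this case.

**Other subspaces.** First, $K_0$ has more than $2q$ facets. If not, it would equal $\{s\in W:\|s_J\|_\infty\le1\}$ for a set $J$ of $q$ coordinates that parametrize $W$. With $I=J^c$, the remaining constraints would give $|a_i\cdot w|\le1$ on $[-1,1]^q$, that is, $\|A\|_1\le1$. In particular $q\ge2$, so $r\le q$.

For a facet $G$ of $K_0$, let $J_G$ be the set of $j$ for which $s_j$ equals a constant $\epsilon_j\in\{\pm1\}$ on $G$. Since $G$ spans $W$, the forms $\epsilon_js_j$ with $j\in J_G$ coincide on $W$. In $K_\xi$, their common upper bound moves from $1$ to $1+\min_{j\in J_G}\epsilon_j\xi_j$. All other changes occur within distance $O(|\xi|)$ of faces of codimension at least two. Therefore
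$$
\Psi(\xi)-\Psi(0)=\sum_Gc_G\min_{j\in J_G}\epsilon_j\xi_j+O(|\xi|^2),\qquad c_G=c_{-G}>0.
$$
The facets $G$ and $-G$ together contribute $-c_G(\max_{J_G}\epsilon_j\xi_j-\min_{J_G}\epsilon_j\xi_j)$. If some $J_G$ has two elements, this proves (b) with $r=1$. Otherwise the linear term vanishes, and it remains to prove a quadratic lower bound.

We use the refined Brunn–Minkowski inequality of Figalli, Maggi and Pratelli (2009). For convex bodies $K,K'\subset\mathbb R^q$ of equal volume, it states that
$$
\Big|\frac{K+K'}2\Big|^{1/q}\ge|K|^{1/q}\Big(1+c_q\inf_z\frac{|K\triangle(K'+z)|^2}{|K|^2}\Big).\tag{6}
$$
Let $J^*=\bigcup_GJ_G$. Since $|J^*|>q$, there is a $\xi$ with $\xi_{J^*}\notin\{z_{J^*}:z\in W\}$. Then $\|(2t\xi-z)_{J^*}\|_\infty\ge ct$ for all $t>0$ and $z\in W$.

Take $K=K_{t\xi}$ and $K'=K_{-t\xi}=-K$, so that $K'+z=K_{z-t\xi}$. Suppose that $t$ and $|z|$ are small. In a fixed neighbourhood of the centroid of any facet of $K_0$, these two bodies are half-spaces with parallel boundaries. For at least one facet, the boundaries are at distance at least $ct$. Hence $|K\triangle(K'+z)|\ge ct$. If instead $|z|$ is bounded away from zero, then
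$$|K\triangle(K'+z)|\ge|K_0\triangle(K_0+z)|-O(t)\ge c.$$
Finally, $(K+K')/2\subset K_0$. So (6) gives $\Psi(0)\ge\Psi(t\xi)(1+ct^2)$ for small $t$. ∎

### 6.2 From bias to estimation error

Put $\tau=(R^k/n)^{1/2}$ and
$$
p_R(x)=\int\kappa_R(x-y)\,dP(y),\qquad b_R(m;x)=\int\kappa_R(x-y)\big(m(y)-m(x)\big)\,dP(y).
$$
In every application, the following conditions hold uniformly over $m\in\mathcal F$:

- $p$ is continuous and is positive on $S$, and $m$ is bounded on $S$;
- $(1+m^2)P$ is a finite sum of measures, each carried by a graph over some $k$ coordinates and having a bounded density in those coordinates.

For compactly supported $p$, the second condition follows from a partition of unity.

**Lemma 1.** *Let $R$ be admissible and $n$ large. For all $m\in\mathcal F$ and $x\in S$, each of the following holds with probability at least $3/4$:*

*(a) $|\widehat m_{n,R}(x)-m(x)|\le C(|b_R(m;x)|+\tau)$, provided that $\inf_Sp_R\ge c$;*

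*(b) $|\widehat m_{n,R}(x)-m(x)|\ge c(|b_R(m;x)|+\tau)/(1+|p_R(x)|)$.*

*Proof.* The error equals $N/F$, where
$$N=\frac1n\sum_\ell\kappa_R(x-X_\ell)(Y_\ell-m(x)),\qquad F=\frac1n\sum_\ell\kappa_R(x-X_\ell).$$
Their means are $b_R$ and $p_R$. By (2) and the identity $\int_{\mathbb R^k}D_R^2=(R/\pi)^k$, their variances are at most $C\tau^2$. So $|N-b_R|+|F-p_R|\le C_0\tau$ with probability at least $0.9$. This proves (a), and proves (b) when $|b_R|\ge2C_0\tau$.

For the remaining case, note that $\kappa_R(y)\ge cR^k$ when $\|y\|_\infty\le1/R$. Since $nR^{-k}\to\infty$, with probability tending to one at least $cnR^{-k}$ design points are this close to $x$. Given such design points, $N$ is normal with variance at least $c\tau^2$. Hence $|N|\ge c'\tau$ with probability at least $0.9$, for a small $c'>0$. ∎

**Lemma 2.** *Let $p$ have compact support, and let $S=\{(u,g(u)):u\in\Omega\}\subset\{p>0\}$, where $\Omega$ is a closed ball. Suppose that for all large $R$,*
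$$\sup_{m\in\mathcal F}\int_\Omega|b_R(m;(u,g(u)))|\,du\ge cR^{-r}.$$
*Then $\operatorname{Err}_n(\mathcal F,S)\ge cn^{-r/(2r+k)}$ for every admissible sequence.*

*Proof.* Suppose that a measure $\mu$ on a graph has density $\rho\in L^2(\mathbb R^k)$. Plancherel's theorem in the $k$ graph coordinates gives
$$\int_{RQ}|\widehat\mu|^2\le(2R)^q(2\pi)^k\|\rho\|_2^2.$$
Apply this to the pieces of $P$, and to the signed measure $\mu$ on $S$ with density $\operatorname{sign}p_R$. By the Cauchy–Schwarz inequality,
$$
\int_\Omega|p_R|\,du=\frac{(\pi/R)^q}{(2\pi)^d}\int_{RQ}\widehat P\,\overline{\widehat\mu}\le C.
$$
Lemma 1(b) gives $(1+|p_R|)\operatorname{Err}_n\ge c(|b_R|+\tau)$ on $S$. Integrating over $\Omega$ yields $\operatorname{Err}_n\ge c(R^{-r}+\tau)\ge cn^{-r/(2r+k)}$. ∎

### 6.3 Proof of Theorem 2

Let $\rho$ be the Gaussian density of $X_I$. For $f=\rho$ and for $f(v)=m(v,Av)\rho(v)$, we have $|\widehat f(\zeta)|\le Ce^{-c|\zeta|^2}$. By Theorem 1, the integral (3) equals $B(0)f(u)$ up to a uniform error. This error is $O(R^{-r})$ if $r<\infty$, and $O(e^{-cR^2})$ if $r=\infty$. Thus $p_R\to B(0)\rho$ uniformly, and $b_R$ obeys the same error bounds. Lemma 1(a) gives (a) and (b).

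For (c), take $m_0(x)=\cos(\zeta_0\cdot x_I)$. By (3), evenness and dominated convergence,
$$
R^rb_R(m_0;0)\longrightarrow\frac1{(2\pi)^k}\int\big(H(\zeta)-H(\zeta+\zeta_0)\big)\widehat\rho(\zeta)\,d\zeta.
$$
Choose $\theta$ with $H(\theta)>0$. By homogeneity and continuity, $H(\zeta+L\theta)\to\infty$ for each $\zeta$ as $L\to\infty$. Since $H\ge0$ and $\widehat\rho>0$, Fatou's lemma shows that the displayed limit is nonzero for $\zeta_0=L\theta$ with $L$ large. Lemma 1(b) then bounds the error below by $c(R^{-r}+\tau)\ge cn^{-r/(2r+k)}$. ∎

### 6.4 Proof of Theorem 3

Put $f_w=fe^{-\mathrm iRw\cdot g}$. By (2),
$$E_R(u,z)=\mathbb E\big[e^{\mathrm iRw\cdot z}(D_R*f_w-f_w)(u)\big].$$
It suffices to bound $D_R*f_w-f_w$ uniformly in $w\in[-1,1]^q$. When $\widehat f_w$ is integrable, Fourier inversion gives
$$\|D_R*f_w-f_w\|_\infty\le(2\pi)^{-k}\int_{\|s\|_\infty>R}|\widehat f_w(s)|\,ds.\tag{7}$$

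(a) Choose $\chi\in C_c^\infty$ equal to one on $\Omega$, with $\|Dg\|_1\le\lambda<1$ on its support. Put $\eta=(1-\lambda)/2$. Define $h$ by $\widehat h(\zeta)=\widehat f(\zeta)\phi(\zeta/(\eta R))$, where $\phi$ is smooth, supported in $[-1,1]^k$, and equal to one near $0$. The standard Jackson estimate gives $\|f-h\|_\infty\le C\|f\|_{C^\beta}R^{-\beta}$. Also $\|\widehat h\|_1\le CR^k\|f\|_\infty$.

Write $f=\chi(f-h)+\chi h$. The integral of $|D_R|$ over any translate of $\operatorname{supp}\chi$ is $O((\log R)^k)$. So the first term contributes at most the claimed bound.

For the second term, the transform in (7) is
$$
\frac1{(2\pi)^k}\int\widehat h(\zeta)\int\chi(v)\,e^{\mathrm i((\zeta-s)\cdot v-Rw\cdot g(v))}\,dv\,d\zeta.
$$
Suppose that $|s_i|=\|s\|_\infty>R$. The $v_i$-derivative of the phase has modulus at least $|s_i|-(\eta+\lambda)R\ge\eta|s_i|$, and its higher derivatives are $O(|s_i|)$. Repeated integration by parts makes the inner integral $O(|s|^{-N})$ for every $N$. Taking $N$ large in (7) finishes the proof of (a).

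(b) For real $v$ and $t$ with $\|t\|_\infty\le a$,
$$|\operatorname{Im}\,w\cdot g(v+\mathrm it)|\le\|g(v+\mathrm it)-g(v)\|_1\le\lambda\|t\|_1.$$
Shifting the contour gives $|\widehat f_w(s)|\le C\exp(s\cdot t+\lambda R\|t\|_1)$. Choose $t_i=-a\operatorname{sign}s_i$ if $|s_i|>\lambda R$, and $t_i=0$ otherwise. Then
$$|\widehat f_w(s)|\le C\prod_ie^{-a(|s_i|-\lambda R)_+},$$
and (7) gives the result. ∎

### 6.5 Proof of Theorem 4

Assume (a), and let $\rho$ be the design density in the graph coordinates. Apply Theorem 3(a) to $\rho$ and to $m(v,g(v))\rho(v)$. This gives $p_R\to\rho$ and $b_R=O(R^{-\beta}(\log R)^k)$, uniformly over $\mathcal H^\beta$ and $S$. Lemma 1(a) yields (b), which implies (c). Now assume (c).

**Every tangent space is contractive.** Suppose that $r=r(T_xM)<\infty$ at some point $x$. Then $r\le q<\beta$. Translate so that $x=0$, and choose a design with $p(0)>0$ and $S=\{0\}$. Near $0$, $M$ is a graph $(v,g(v))$ with $g(v)=Av+O(|v|^2)$, and $P$ has a smooth positive density $\rho(v)$.

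Fix $\theta$ with $H(\theta)>0$, and a real $\chi\in C_c^\infty(\mathbb R^k)$ with $\chi(0)=1$. Put
$$
\delta=R^{-3/4},\qquad t=R^{-1/(8r)},\qquad h(v)=\chi(v/\delta)\big(1-\cos(tR\,\theta\cdot v)\big).
$$
Since sinc is bounded and Lipschitz, (2) gives
$$
\Big|\int\big(\kappa_R(v,g(v))-\kappa_R(v,Av)\big)h(v)\,dv\Big|\le CR\delta^2(\log R)^k=o(R^{-1/4}).
$$
The function $B$ is even, bounded, and Lipschitz near $0$. So (3) gives
$$
\int\kappa_R(v,Av)h(v)\,dv=B(0)-B(t\theta)+O\big((R\delta)^{-1}\big)=\big(H(\theta)+o(1)\big)t^r,
$$
because $t^r=R^{-1/8}$ and $(R\delta)^{-1}=R^{-1/4}$.

As $tR\ge1/\delta$, we have $\|h\|_{C^\beta}\le C(tR)^\beta$. Multiply $c(tR)^{-\beta}h(y_I)/\rho(y_I)$ by a fixed cutoff that isolates this piece of $M$. For small $c$, the result is a function $m\in\mathcal H^\beta$ with $m(0)=0$ and
$$
|b_R(m;0)|\ge ct^r(tR)^{-\beta}=cR^{-\beta'},\qquad\beta'=\beta-\frac{\beta-r}{8r}\in(0,\beta).
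$$
Applying (2) to each piece of $P$ shows that $|p_R(0)|\le C(\log R)^k$. By Lemma 1(b), every admissible sequence has
$$\operatorname{Err}_n(\mathcal H^\beta,S)\ge c\,(\log n)^{-k}\,n^{-\beta'/(2\beta'+k)}.$$
This contradicts (c).

**The manifold is a graph.** A subspace is contractive over at most one set $I$. Indeed, suppose it is contractive over two sets $I\ne I'$. It contains a nonzero vector $z$ that vanishes on $I\cap I'$. Contractivity over $I$ gives $\|z_{I'\setminus I}\|_1<\|z_{I\setminus I'}\|_1$, and contractivity over $I'$ gives the reverse inequality.

Contractivity over a fixed $I$ is an open condition. Since $M$ is connected, one set $I$ serves at every point. The projection $y\mapsto y_I$ is then a local diffeomorphism, and $|z|\le2\sqrt k\,|z_I|$ for all tangent vectors $z$. Being closed, $M$ is complete in its induced metric. It is therefore also complete in the metric pulled back from $\mathbb R^k$. A local isometry from a complete connected manifold to a connected one is a covering map, and $\mathbb R^k$ is simply connected. So the projection is a diffeomorphism, which proves (a). ∎

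### 6.6 Proof of Theorem 5

For part (a), we express an averaged bias as a mixed derivative of the Fourier energy in a shifted cube. We then show that this derivative approximates the corresponding derivative of $\Psi$. That the Fourier energy of a surface measure concentrates in normal directions is classical (Agmon and Hörmander, 1976). Here we also need to know on which side of a face of the cube it falls.

**Choice of a base point.** For a set of coordinates $J$ and $\epsilon\in\{\pm1\}^J$, put
$$L_{J,\epsilon}=\{z:z_{J^c}=0,\ \epsilon\cdot z_J=0\}.$$
The finitely many sets $\{y\in M:T_yM\cap L_{J,\epsilon}\neq\{0\}\}$ are closed, so their boundaries are nowhere dense. Choose $y_0$ in the given open set and outside all these boundaries. Then
$$
T_{y_0}M\cap L_{J,\epsilon}\ne\{0\}\quad\Longrightarrow\quad T_yM\cap L_{J,\epsilon}\ne\{0\}\ \text{ for all }y\text{ near }y_0.\tag{8}
$$
Replacing $r$ by $r(T_{y_0}M)$ only strengthens the claim, and we do so. Define $W$ and $\Psi$ from $V=T_{y_0}M$ as in Section 6.1.

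**A nonzero mixed derivative.** By Theorem 1, there is an open cone on which $\Psi$ agrees near $0$ with a polynomial $\Pi$ whose part of degree $r$ is nonzero. We use an exchange argument familiar from box spline theory.

Call $J$ *free* if $s\mapsto s_J$ maps $W$ onto $\mathbb R^J$. The function $\Psi$ is the convolution of $\mathbf 1_Q$ with Lebesgue measure on $W$. Hence the distribution $\partial^J\Psi$ is supported in $W+\{s\in Q:s_J\in\{\pm1\}^J\}$. If $J$ is not free, this set lies in finitely many hyperplanes, and so $\partial^J\Pi\equiv0$. Also $\sum_js_j\partial_j\Pi\equiv0$ for every $s\in W$.

Among the multi-indices with $|\alpha|=r$ and $\partial^\alpha\Pi(0)\ne0$, choose one whose support $J$ is largest. Then $J$ is free. Suppose that $\alpha_j\ge2$ for some $j$. Taking $s\in W$ with $s_J=e_j$ gives $\partial_j\Pi=-\sum_{l\notin J}s_l\partial_l\Pi$. This produces a nonzero derivative of order $r$ with larger support, a contradiction. Hence $|J|=r$ and $\partial^J\Pi(0)\ne0$.

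Extend $J$ to a free set of size $q$, and let $I$ be its complement. Near $y_0=(v_0,g(v_0))$, $M$ is a graph over $I$. Put $a_i=\partial_ig(v_0)$ and $z_i=(e_i,a_i)$, and normalize $\Psi$ by (5) with this $I$. Choose a unit vector $\theta$ in the open cone with $z_i\cdot\theta\ne0$ for all $i$.

Write $w=(\epsilon,w')$, where $\epsilon=w_J$. For a function $\psi$ of $w$, define
$$
\Lambda[\psi]=\sum_{\epsilon\in\{\pm1\}^J}\Big(\prod_{j\in J}\epsilon_j\Big)\int_{[-1,1]^{q-r}}\psi(\epsilon,w')\,dw'.
$$
In (5), the variables $\xi_J$ enter only through the limits of integration in $w_J$. Differentiating these limits gives, as distributions,
$$\partial^J\Psi(\xi)=\Lambda\Big[\prod_{i\in I}\mathbf 1\{|a_i\cdot w+z_i\cdot\xi|\le1\}\Big].$$
Let $\xi\to0$ within a small cone around $\theta$. We obtain
$$0\ne\partial^J\Pi(0)=\Lambda[\psi_0].\tag{9}$$
Here $\psi_0(w)$ is the indicator that, for each $i$, either $|a_i\cdot w|<1$, or $|a_i\cdot w|=1$ and $(a_i\cdot w)(z_i\cdot\theta)<0$.

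**Energy in a shifted cube.** Given a small $\eta>0$, take a small closed ball $\Omega$ about $v_0$ on which $|\partial_ig-a_i|\le\eta$ for all $i$. Choose a real $\chi\in C_c^\infty$ supported in $\Omega$, with $\|\chi\|_2=1$. Let $\nu$ be the measure on the graph with density $\chi(v)$, and put
$$
\Phi_R(\xi)=(2\pi)^{-k}R^{-q}\int_{RQ+\xi}|\widehat\nu(s)|^2\,ds.
$$
We evaluate derivatives at $\xi=t\theta$, where $t=\eta^{-1}\max_i\|\partial_i\chi\|_2$.

The function $\widehat\nu(\cdot,Rw+\xi_{I^c})$ is the Fourier transform of $\chi e^{-\mathrm i(Rw+\xi_{I^c})\cdot g}$. By Plancherel's theorem, $(2\pi)^{-k}|\widehat\nu(\cdot,Rw+\xi_{I^c})|^2$ is the density of a random vector $T$ in $\mathbb R^k$. Differentiating the limits of integration gives
$$
R^r\partial^J\Phi_R(\xi)=\Lambda[\psi_R],\qquad\psi_R(w)=\mathbb P\big(\|\xi_I-T\|_\infty\le R\big).\tag{10}
$$
Define $U_i=T_i+(Rw+\xi_{I^c})\cdot a_i$, so that
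$$\xi_i-T_i=R\,a_i\cdot w+t\,z_i\cdot\theta-U_i.$$
Multiplication by $T_i$ corresponds to applying $-\mathrm i\partial_i$. A second use of Plancherel's theorem therefore gives
$$
\begin{aligned}
(\mathbb EU_i^2)^{1/2}&=\big\|\mathrm i\partial_i\chi+(Rw+\xi_{I^c})\cdot(\partial_ig-a_i)\chi\big\|_2\\
&\le2t\eta+R\sup_\Omega|w\cdot(\partial_ig-a_i)|.
\end{aligned}\tag{11}
$$

Fix $\epsilon$ and $i$. The map $w'\mapsto a_i\cdot w$ is affine, so there are two cases.

*Case 1: $|a_i\cdot w|\ne1$ for almost every $w'$.* By (11), $\limsup_R\mathbb E(U_i/R)^2\le q\eta^2$. Fix $w$ with $|a_i\cdot w|\neq1$. By Chebyshev's inequality, for large $R$ the indicators of $|\xi_i-T_i|\le R$ and $|a_i\cdot w|<1$ agree except with probability at most $C_w\eta^2$.

*Case 2: $a_i\cdot w$ is identically $1$ or identically $-1$.* Then $a_i$ vanishes outside $J$. So $z_i\in L_{J\cup\{i\},\epsilon'}$, where $\epsilon'$ extends $\epsilon$ by $\epsilon'_i=-a_i\cdot w$. By (8), nearby tangent spaces also meet this subspace nontrivially. Any tangent vector in it is a multiple of $(e_i,\partial_ig(v))$. It follows that $w\cdot\partial_ig=w\cdot a_i$ on $\Omega$, provided that $\Omega$ is small. The last term of (11) vanishes.

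Thus $|U_i|<t|z_i\cdot\theta|$ except with probability at most $4\eta^2/(z_i\cdot\theta)^2$. On that event, for large $R$, we have $|\xi_i-T_i|\le R$ exactly when $(a_i\cdot w)(z_i\cdot\theta)<0$.

Combining the cases gives
$$\limsup_{R\to\infty}|\psi_R(w)-\psi_0(w)|\le\min(1,C_w\eta^2)$$
for almost every $w'$, with $C_w$ independent of $\eta$. Apply the reverse Fatou lemma as $R\to\infty$, and then bounded convergence as $\eta\to0$. By (9) and (10), we can fix $\eta$, and with it $\Omega$, $\chi$ and $\xi$, so that
$$|\partial^J\Phi_R(\xi)|\ge cR^{-r}\quad\text{for all large }R.\tag{12}$$

**Return to the bias.** Expanding $|\widehat\nu|^2$ and differentiating gives
$$
\partial^J\Phi_R(\xi)=2^q\,\mathrm i^r\iint\kappa_R(x-y)\,e^{\mathrm i\xi\cdot(x-y)}\prod_{j\in J}(x_j-y_j)\,d\nu(y)\,d\nu(x).
$$
Write $\nu=\omega P$ with $\omega\in C_c^\infty(\mathbb R^d)$. For $J'\subset J$, put $m_{J'}(y)=\omega(y)e^{-\mathrm i\xi\cdot y}\prod_{j\in J'}y_j$. Then
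$$\omega(y)e^{\mathrm i\xi\cdot(x-y)}\prod_{j\in J}(x_j-y_j)=\sum_{J'}c_{J'}(x)\,m_{J'}(y),$$
with continuous coefficients $c_{J'}$. This sum vanishes at $y=x$. So the inner integral equals $\sum_{J'}c_{J'}(x)\,b_R(m_{J'};x)$.

Let $\mathcal F$ consist of the real and imaginary parts of the $m_{J'}$. Then (12) gives the hypothesis of Lemma 2, and part (a) follows.

**Proof of part (b).** Project $M$ onto the first $d-1$ coordinates. Near a point where $y_d$ is maximal, $M$ is a graph $(v,g(v))$ with $\|Dg\|_1<1$. By Sard's theorem, some such $v$ is a regular value of the projection. The projection is not onto, so its degree modulo two is zero. Hence there is a second sheet $(v,h(v))$ over a neighbourhood of that value.

The difference $\Delta=h-g$ is not constant on any open set. Otherwise the closed connected analytic hypersurfaces $M$ and $M+\Delta e_d$ would share an open piece and so coincide, which contradicts compactness. Choose a closed ball $\Omega$ on which neither $\Delta$ nor $\nabla\Delta$ vanishes.

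Take $m\in C_c^\infty(\mathbb R^d)$ such that $mP$ is carried by the first sheet and has a nonzero density $\chi\ge0$ supported in $\Omega$. Then $m=0$ on the second sheet. Theorem 3(a), with $\beta=3$, gives
$$
b_R\big(m;(u,h(u))\big)=\chi(u)\,\frac{\sin(R\Delta(u))}{R\Delta(u)}+O(R^{-2}).
$$
By the Riemann–Lebesgue lemma,
$$\int\chi|\sin R\Delta|\ge\int\chi\sin^2R\Delta\longrightarrow\tfrac12\int\chi.$$
Lemma 2 therefore applies on the second sheet with $r=1$. ∎

## 7 Discussion

A product of Fourier kernels with a common radius keeps its infinite order under exact dependence precisely when the dependent covariates are an $\ell_1$ contraction of the others. Outside that class it can be slower than the Gaussian kernel. For linear dependence, Proposition 1 shows that unequal radii are enough to repair this, so a full bandwidth matrix is still unnecessary.

Three questions remain. First, on curved manifolds that fail the condition of Theorem 4 we have proved only lower bounds, and the exact rate must reflect distant sheets as well as tangent spaces. Second, our lower bounds concern deterministic admissible radii and do not cover radii chosen from the data. Third, it would be useful to describe the transition between singular and nonsingular designs when the covariates lie within distance about $1/R$ of a manifold.

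## Appendix A: Proofs of remaining results

### A.1 Proof of Proposition 1

Let $I$ consist of those $i$ for which $X_i$ is not a linear combination of earlier coordinates. Then $X_{I^c}=AX_I$, with $A_{ji}=0$ unless $i<j$. Normalize the kernel as in (2). The multiplier in (3) becomes
$$
\mathbb P\Big(\big|\zeta_i+\textstyle\sum_jA_{ji}R_jw_j\big|\le R_i\ \text{ for all }i\in I\Big).
$$
Since $\sum_j|A_{ji}|R_j\le CR_i/\log n$, this equals one on $\{\|\zeta\|_\infty\le\frac12\log n\}$ for large $n$. As in Section 6.3, the mean of the denominator converges to the density of $X_I$, and the bias is $O(e^{-c(\log n)^2})$. The proof of Lemma 1(a) applies with
$$\tau^2=n^{-1}\prod_{i\in I}R_i\le n^{-1}(\log n)^{d(d+1)/2}.\qquad∎$$

### A.2 Derivation of equation (4)

Let $\varphi$ be the standard normal density, and put $s(t)=\sin(R(1-t))\sin(R(2-t))$. Since $m(t,t)=(1-t)(2-t)-2$, the law of large numbers gives the limit
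$$
-2+\int s(t)\varphi(t)\,dt\Big/\int s(t)\Big(\frac1{1-t}-\frac1{2-t}\Big)\varphi(t)\,dt.
$$
The numerator is $\frac12\cos R-\frac12e^{-2R^2}\cos3R$. For the denominator, we use
$$
\int\frac{e^{2\mathrm iR(x-t)}-1}{\mathrm i(x-t)}\varphi(t)\,dt=\int_0^{2R}e^{\mathrm iux-u^2/2}\,du=\pi\varphi(x)+\mathrm ih(x)+O(e^{-2R^2}),
$$
where $h(x)=e^{-x^2/2}\int_0^xe^{u^2/2}\,du$. Apply the addition formula for the sine to $s(t)$, about $t=1$ in the first fraction and about $t=2$ in the second. The denominator becomes $\frac12(\alpha\sin R+\gamma\cos R)+O(e^{-2R^2})$, with
$$\alpha=\pi(\varphi(1)+\varphi(2)),\qquad\gamma=h(1)-h(2).\qquad∎$$
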